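# DISCRETE DYNAMIC PROGRAMMING UNDER SLIGHT INFLATION WITHOUT TRANSIENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study Markovian decision processes with finitely many states and actions when the interest rate $\rho$ is slightly negative, so that the discount factor $\beta=(1+\rho)^{-1}$ slightly exceeds one. Veinott [15] introduced two hierarchies of criteria, $n^+$ and $n^-$ discount optimality, according as $\rho$ tends to zero from above or from below. He defined the second only when every stationary policy is transient, since otherwise the infinite horizon returns may diverge. Yet the finite horizon problems remain meaningful, and his Laurent series converge on both sides of the origin. We ask what becomes of the second hierarchy when transience is dropped.

Section 2 determines the behavior of the maximal $N$-period return $V_N$. With no assumption on the chain structure, we show that for small enough $|\rho|$
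$$V_N=\beta^Nc_N+u_N+O(\lambda^N),$$
where $c_N$ and $u_N$ are periodic in $N$ and $\lambda<1$. The permitted range of $\rho$ and the rate $\lambda$ depend only on the transition probabilities. The expansion identifies the actions whose loss vanishes as the horizon grows. Some restriction on $\rho$ is necessary: for each fixed $\rho\in(-1,0)$ there is a model in which the optimal first decisions follow any prescribed binary sequence, given a suitable terminal reward.

Section 3 extends $n^-$ discount optimality by measuring the loss from the first decision of a long problem. If every stationary policy has a single recurrent class, and that class is aperiodic, the whole hierarchy survives. If the chains are also irreducible, the optimal rules lexicographically *minimize* the Laurent coefficients that are maximized in the transient case. In particular, they have maximal gain and, subject to that, minimal bias.

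For general models, with losses valued at the horizon, the hierarchy survives through order zero and can fail at order one. Indeed, the optimal first decision for long horizons can change infinitely often as $\rho\uparrow0$. Thus Blackwell's theorem [3] has no general counterpart under inflation. Section 4 obtains the expansion in continuous time, with an $o(1)$ error and an explicit range of $\rho$.

For $\rho>0$ the behavior of long problems is given by Shapiro's turnpike theorem [13], and for $\rho=0$ by Schweitzer and Federgruen [12]. The work closest to ours is that of Morton and Wecker [9]. They derive convergence of relative values from ergodicity conditions, at rates that leave room for $\beta>1$.

Sladký [14], Rothblum and Whittle [11], and Zijm [16] describe the dominant growth of recursions with nonnegative matrices, and our preliminary Lemma 1 is a result of that kind. The dominant term is often the same in all states, however, and then says nothing about decisions. The convergence theory of Akian, Gaubert and Lemmens [1] allows negative interest but concerns stable fixed and periodic points, which recurrence and inflation together exclude. Dohmen and Trivedi [6] apply weights like ours along infinite plays, which leads to different objectives.

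**2. Long horizons: discrete parameter.**

*Preliminaries.* The states are $1,\dots,S$. Action $a$ in the finite set $A_s$ earns $r(s,a)$ and has the row vector $P(s,a)$ of transition probabilities. A rule $f\in F=\prod_sA_s$ determines $r(f)$, $P(f)$ and $Q(f)=P(f)-I$. If the system can stop, we count the stopped position as an absorbing state without rewards. Thus every $P(f)$ is stochastic. We use the maximum norm, and scalars are added to vectors componentwise.

Let $-1<\rho<0$. Given any terminal reward $V_0$, the maximal returns satisfy
$$V_{N+1}=\max_{f\in F}\beta[r(f)+P(f)V_N]. \tag{1}$$
The *loss* from beginning with $f$ and continuing optimally is
$$\Lambda_N(f)=V_{N+1}-\beta[r(f)+P(f)V_N]\ge0.$$

Let $d$ be the least common multiple of the periods of the recurrent classes of all the $P(f)$. *Periodic* will mean having period $d$. Let $\theta$ be the least positive transition probability.

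An *end component* [5] is a nonempty set $E$ of pairs $(s,a)$ whose states are closed and communicate under its actions. Choosing uniformly among those actions gives a reward $\bar r$ and an irreducible matrix $\bar P$ on the states of $E$. Any rule using only these actions has a recurrent class there, so the period of $\bar P$ divides $d$.

We use two known facts.

(A) In a finite stochastic model with maximal gain vector $\gamma$, there is an $h$ with $\gamma+h=\max_f[r(f)+P(f)h]$. If the model is communicating, $\gamma$ is constant [10, Sections 8.3 and 9.1].

(T) Suppose every stationary policy is transient on a set of at most $k$ states. Then every product of $k$ transition matrices restricted to that set has norm less than one [15, Corollary 4]. Each exit path has probability at least $\theta^k$, so the norm is at most $1-\theta^k$.

*The leading term.* Put $W_N=\beta^{-N}V_N$, so that
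$$W_{N+1}=\max_f[\beta^{-N}r(f)+P(f)W_N]. \tag{2}$$

LEMMA 1. *There is a periodic sequence $c_N$ such that $W_N-c_N\to0$ and*
$$c_{N+1}(s)=\max_{a\in A_s}P(s,a)c_N. \tag{3}$$
*The set $A_N(s)$ of maximizers in (3) contains every $a$ for which $(s,a)$ belongs to an end component.*

PROOF. By (2), $W_N$ is bounded. On an end component, $W_{N+1}-\bar PW_N-\beta^{-N}\bar r\ge0$. Multiplying by the stationary distribution and summing shows that $W_{N+1}-\bar PW_N$ is absolutely summable. Since $\bar P^{kd}$ converges as $k\to\infty$, so does $W_{N+kd}$ on the component.

Every stationary policy is transient on the states lying in no end component. Let $\omega$ be the limit superior of $\|W_N-W_{N'}\|$ as $N,N'\to\infty$ with $N\equiv N'\pmod d$. Applying (2) $S$ times and using (T) gives $\omega\le(1-\theta^S)\omega$. Hence $\omega=0$, and (3) follows from (2).

Finally, $c_{N+1}\ge\bar Pc_N$ on an end component. The stationary average of $c_N$ is therefore nondecreasing and periodic, hence constant. This forces equality for each action of the component. ∎

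*A one-sided contraction.* For large $N$ only actions in $A_N(s)$ can attain the maximum in (2). The sequence $x_N=V_N-\beta^Nc_N$ then satisfies
$$x_{N+1}(s)=\max_{a\in A_N(s)}\beta[r(s,a)+P(s,a)x_N],\qquad x_N=o(\beta^N). \tag{4}$$
Call a sequence *admissible* if it satisfies (4) for all $N\ge0$, for some $\beta>1$, some $r$, and some nonempty periodic action sets containing all actions of end components. Shifts of admissible sequences are admissible.

If $f$ attains the maximum defining $x_{N+d+1}$, then
$$x_{N+d+1}-x_{N+1}\le\beta P(f)(x_{N+d}-x_N). \tag{5}$$
Thus $D_N=\|(x_{N+d}-x_N)^+\|$ satisfies $D_{N+1}\le\beta D_N$. The main step is to show that $D_N$ in fact contracts.

LEMMA 2. *There is an integer $m\ge2$, depending only on the transition probabilities, such that $D_m\le(1-1/m)D_0$ for every admissible sequence with $\beta\le1+m^{-2}$.*

PROOF. Suppose not. After scaling, there is for each $m\ge2$ an admissible sequence with $\beta\le1+m^{-2}$, $D_0=1$ and $D_m>1-1/m$.

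*Step 1: selecting an end component.* A $(J,\eta)$-*window* is a segment $y_0,\dots,y_{J+d}$ of an admissible sequence, read backwards, such that
$$\beta\le1+\eta,\qquad \delta_j\equiv y_j-y_{j+d}\le1+\eta\quad(0\le j\le J).$$
It comes with maximizing rules $f_j$, for which $y_j=\beta[r(f_j)+P(f_j)y_{j+1}]$. Let $\pi=(f_0,f_1,\dots)$ be a policy and $s$ a state. Call $(\pi,s)$ *critical* if for all $J$ and $\eta>0$ there is a $(J,\eta)$-window whose first $J$ rules are those of $\pi$ and for which $\delta_0(s)\ge1-\eta$.

Critical pairs exist, by compactness and because $(1+m^{-2})^m\to1$. They form a closed set in the product topology. By (5), $\delta_j\le\beta P(f_j)\delta_{j+1}$. So if $t$ is reachable from $s$ at time $j$ under $\pi$, then $\delta_j(t)\to1$ as $\eta\to0$. In particular, $((f_j,f_{j+1},\dots),t)$ is again critical.

Choose a critical pair $(\pi,s_0)$ for which the set $E$ of state-action pairs used with positive probability is minimal under inclusion. There is an $L$ such that, from every reachable time and state, each member of $E$ is used with positive probability within $L$ steps. Otherwise a limit of shifts would be critical and would use only a proper subset of $E$. Hence $E$ is an end component, and the expected number of uses of each of its members is infinite.

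*Step 2: rescaling.* Take windows for $(\pi,s_0)$ with $J\to\infty$ and $\eta\to0$, where $\eta\le1$. Let $C_j$ be the cyclic class of $\bar P$ occupied at time $j$. Let $\mu_j$ be the stationary distribution of $\bar P^d$ on $C_j$. Then $\mu_j$ is positive on $C_j$ and periodic in $j$, and $\mu_j\bar P=\mu_{j+1}$.

For $\beta>1$ close to one, $w=\beta(I-\beta\bar P)^{-1}\bar r$ exists. Put $e_j=y_j-w$ on $C_j$, and $\ell_j=\mu_je_j$. For $(s,a)\in E$ with $s\in C_j$, put
$$\sigma_j(s,a)=y_j(s)-\beta[r(s,a)+P(s,a)y_{j+1}]\ge0.$$
If $\bar\sigma_j$ is its average over the actions of $E$, then
$$e_j=\beta\bar Pe_{j+1}+\bar\sigma_j. \tag{6}$$

We have $\ell_j\le0$. Indeed, if $y_j=x_N$, then (4) gives $\mu_j(x_{N+kd}-w)\ge\beta^{kd}\ell_j$, and the left side is $o(\beta^{kd})$.

Set $M=1+(\beta-1)|\ell_0|$. Write $X_j\lesssim M$ if, for each fixed $j$, the limit superior of $\|X_j\|/M$ along our windows is bounded by a constant independent of $j$. From $\ell_j\ge\beta\ell_{j+1}$ and $\ell_{j+d}\ge\ell_j-2$ we get $|\ell_j|\le\beta^d(|\ell_0|+2j)$. Hence $(\beta-1)\ell_j\lesssim M$.

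Iterating (6) gives $\tau_j\equiv e_j-\beta^d\bar P^de_{j+d}\ge\bar\sigma_j\ge0$, and
$$\mu_j\tau_j=\mu_j\delta_j+(\beta^d-1)|\ell_{j+d}|.$$
Since $\delta_j\le2$ and $\mu_j>0$, it follows that $\tau_j,\sigma_j,\delta_j\lesssim M$ on $C_j$. Consequently
$$(I-\beta^d\bar P^d)(e_j-\ell_j)=\tau_j-\beta^d\bar P^d\delta_j+(\beta^d-1)\ell_j\lesssim M.$$
On $C_j$, the matrix $I-\bar P^d$ is nonsingular on the kernel of $\mu_j$. Therefore $e_j-\ell_j\lesssim M$. Also, by (6),
$$\ell_j-\ell_{j+1}=(\beta-1)\ell_{j+1}+\mu_j\bar\sigma_j\lesssim M.$$

Now define
$$z_j=\frac{e_j-\ell_0}{M},\qquad \tilde r(s,a)=\frac{\beta r(s,a)+\beta P(s,a)w-w(s)+(\beta-1)\ell_0}{M}.$$
Each $z_j$ stays bounded along the windows. So does $\tilde r$ on $E$, because
$$\sigma_j(s,a)/M=z_j(s)-\tilde r(s,a)-\beta P(s,a)z_{j+1}.$$
Pass to a subsequence along which $\tilde r$ and every $z_j$ converge, and $1/M\to\kappa\in[0,1]$. The limits, denoted by the same letters, have the following properties.

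1°. For $(s,a)\in E$ and $s\in C_j$, we have $z_j(s)\ge\tilde r(s,a)+P(s,a)z_{j+1}$. Equality holds when $s$ is reachable at time $j$ and $a=f_j(s)$.

2°. The oscillation of $z_j$ on $C_j$ is bounded uniformly in $j$.

3°. If $s$ is reachable at time $j$, then $z_j(s)-z_{j+d}(s)=\kappa$.

4°. In each state of $E$, the average of $\tilde r$ over the actions of $E$ is $\kappa-1$.

*Step 3: the contradiction.* Apply (A) to the communicating model $(E,\tilde r)$, obtaining a scalar $\gamma$ and a vector $h$. Put
$$\Delta(s,a)=\gamma+h(s)-\tilde r(s,a)-P(s,a)h\ge0,\qquad \xi_j=z_j-h+j\gamma.$$
Then $\xi_j(s)\ge-\Delta(s,a)+P(s,a)\xi_{j+1}$, with equality along $\pi$. Each state has an action with $\Delta=0$, so $\min\xi_j$ is nonincreasing in $j$. By 2°, the $\xi_j$ are bounded above.

For the process $(X_i,a_i)$ generated by $(\pi,s_0)$,
$$\xi_0(s_0)=-\mathrm E\sum_{i<j}\Delta(X_i,a_i)+\mathrm E\,\xi_j(X_j). \tag{7}$$
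The expected sum is therefore bounded. Each member of $E$ has infinitely many expected uses, so $\Delta=0$ on $E$. Now 4° gives $\gamma=\kappa-1$, while (7) and 2° show that the $\xi_j$ are bounded.

Since $\xi_j\ge\bar P\xi_{j+1}$, the numbers $\mu_j\xi_j$ decrease to a limit $\xi$. Hence $\xi_j-\bar P^k\xi_{j+k}\to0$ on $C_j$ for each fixed $k$. For large $k$, the rows of $\bar P^k$ indexed by $C_j$ are close to $\mu_{j+k}$, uniformly in $j$. Thus $\xi_j-\xi\to0$ on $C_j$, and $z_j-z_{j+d}\to d\gamma$. By 3°, $\kappa=d(\kappa-1)$, which is impossible for $0\le\kappa\le1$. ∎

*The expansion.* Given periodic action sets $A_N(s)$, the *phase model* has states $(s,i)$, with $i$ taken modulo $d$. Action $a\in A_i(s)$ leads from $(s,i+1)$ to $(t,i)$ with probability $P(s,a)_t$. We regard a vector indexed by $N$ as a function on phase $N$.

THEOREM 1. *There are $\rho^*>0$ and $0<\lambda<1$, depending only on the transition probabilities, with the following property. For all $-\rho^*<\rho<0$, all $r$ and all $V_0$, there are periodic sequences $c_N$ and $u_N$ such that*
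$$V_N=\beta^Nc_N+u_N+O(\lambda^N). \tag{8}$$
*They satisfy (3) and*
$$u_{N+1}(s)=\max_{a\in A_N(s)}\beta[r(s,a)+P(s,a)u_N]. \tag{9}$$
*Let $A_N^*(s)$ be the set of maximizers in (9). The loss from an action in $A_N^*(s)$ is $O(\lambda^N)$. For large $N$, the losses from all other actions are bounded away from zero.*

PROOF. Put $k=Sd$ and $q=1-\theta^k/2$. Choose $\rho^*$ so that $\beta\le1+m^{-2}$ and $\beta^k(1-\theta^k)\le q$ throughout the stated range. By Lemma 2, the sequence $x_N=V_N-\beta^Nc_N$ has $D_N=O(\lambda_1^N)$, where $\lambda_1=(1-1/m)^{1/m}$. Hence $u_N=\lim_{i}x_{N+id}$ exists, with components in $[-\infty,\infty)$.

Let $U$ be the set of states of the phase model where the limit is $-\infty$. Suppose a nonempty subset of $U$ is closed under all actions. The maximum $M_N$ of $x_N$ on that subset satisfies $M_{N+1}\le\beta(\|r\|+M_N)$ and tends to $-\infty$. It is then eventually less than a negative multiple of $\beta^N$, contrary to (4).

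So the complement of $U$ is accessible from every state of $U$, and some stationary policy of the phase model is transient on $U$. Following it for $k$ steps, or until it leaves $U$, gives
$$\|x_{N+k}^-\|\le C+q\|x_N^-\|$$
for a constant $C$, where $x^-=(-x)^+$. Thus $x_N$ is bounded below, $U$ is empty, and (9) holds.

Put $e_N=x_N-u_N$. The bound on $D_N$ gives $e_N\ge-C\lambda_1^N$. For large $N$,
$$e_{N+1}(s)=\max_{a\in A_N^*(s)}\beta P(s,a)e_N.$$
Consider a recurrent class of a stationary policy in the phase model with actions $A_N^*$. Let $\nu$ be its invariant distribution restricted to phase $N$. Then $\nu e_{N+id}\ge\beta^{id}\nu e_N$, so $\nu e_N\le0$. Together with the lower bound, this gives $e_N=O(\lambda_1^N)$ on every such class.

On the remaining states (T) applies, and
$$\|e_{N+k}^+\|\le C\lambda_1^N+q\|e_N^+\|.$$
This proves (8) for any $\lambda$ with $\max(\lambda_1,q^{1/k})<\lambda<1$. The statements about losses follow from
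$$\Lambda_N(f)=\beta^{N+1}[c_{N+1}-P(f)c_N]+u_{N+1}-\beta[r(f)+P(f)u_N]+O(\lambda^N). \tag{10}$$
∎

The proof of Lemma 2 gives no numerical value for $\rho^*$. The next example shows that no value serves all models. It stores numbers as differences of values, in the spirit of the simulations in [2].

EXAMPLE 1. Fix $\rho\in(-1,0)$ and choose $L\ge2$ with $B=\beta^L/2>2$. The states are $(i,\pm)$, with $i$ taken modulo $L$. For $i\ne0$, state $(i,\pm)$ leads to $(i+1,\pm)$. In $(0,+)$ one chooses between $(1,+)$ and $(1,-)$. State $(0,-)$ leads to each of these with probability $\frac12$ and earns $(B-1)/(2B)$. No other action earns anything.

The optimal choice with $N+1$ periods remaining is the sign of $z_N=V_N(1,+)-V_N(1,-)$. By (1),
$$z_{N+L}=B|z_N|-B+1.$$
The values $z_0,\dots,z_{L-1}$ can be set freely through $V_0$. The map above takes each of the intervals $\pm[1-2/B,1]$ onto $[-1,1]$. By nested intervals, *every* sequence of signs is the sequence of unique optimal first decisions for some terminal reward.

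**3. Discount optimality: discrete parameter.** Fix $r$ and $V_0$. A *plan* is a sequence of rules $f_N$, independent of $\rho$, where $f_N$ is proposed as the first decision when $N+1$ periods remain. A rule is identified with the corresponding constant plan. For $n=-1,0,1,\dots$, call a plan $n^-$ *optimal* if
$$\lim_{\rho\uparrow0}|\rho|^{-n}\limsup_{N\to\infty}\|\Lambda_N(f_N)\|=0. \tag{11}$$
Call it $\infty^-$ *optimal* if the limit superior vanishes for all $\rho<0$ near zero. Call it *weakly* $n^-$ *optimal* if (11) holds with $\beta^{-N}\Lambda_N$ in place of $\Lambda_N$, so that losses are valued at the horizon.

For small $\rho\ne0$, define
$$V_\rho(f)=[\rho I-Q(f)]^{-1}r(f),\qquad v_\rho(g,f)=r(g)+[Q(g)-\rho I]V_\rho(f).$$
For $\rho<0$, the vector $V_\rho(f)$ is in general only the analytic continuation of a return. Following [15], write
$$V_\rho(f)=\sum_{n\ge-1}|\rho|^ny_n^-(f),\qquad v_\rho(g,f)=\sum_{n\ge-1}|\rho|^n\psi_n^-(g,f)\qquad(\rho<0).$$
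Here $-y_{-1}^-(f)$ is the gain of $f$ and $y_0^-(f)$ is its bias. Put $Y_n^-=(y_{-1}^-,\dots,y_n^-)$ and $\Psi^-=(\psi_{-1}^-,\psi_0^-,\dots)$. The symbol $\preceq$ denotes lexicographic order in each row.

In the transient case, (11) agrees with Veinott's definition. There $V_N$ tends to the maximal return $V_\rho^*$, and
$$\Lambda_N(f)\to[I-\beta P(f)][V_\rho^*-V_\rho(f)].$$
On the states other than the stopped one, $I-\beta P(f)$ has a bounded inverse near $\rho=0$. So (11) says that $V_\rho^*-V_\rho(f)=o(|\rho|^n)$.

*The unichain case.* The hypothesis of the next theorem includes the transient case, where the only recurrent class is the stopped position.

THEOREM 2. *Suppose each $P(f)$ has exactly one recurrent class, and that class is aperiodic. Then some $f^*$ satisfies $\Psi^-(g,f^*)\preceq0$ for all $g$. For any such $f^*$ the following hold.*

1°. *For all $\rho<0$ near zero and all $V_0$, the vector $c_N$ is constant and $u_N=V_\rho(f^*)$. In particular, $f^*$ is $\infty^-$ optimal.*

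2°. *A rule $g$ is $n^-$ optimal if and only if $\psi_i^-(g,f^*)=0$ for all $i\le n$.*

3°. *If every $P(f)$ is also irreducible and $n\ge0$, then $g$ is $n^-$ optimal if and only if $Y_{n-1}^-(g)\preceq Y_{n-1}^-(f)$ for all $f$.*

PROOF. Here $d=1$. By (3), $c=P(f)c$ for some $f$, so $c$ is constant and $A_N(s)=A_s$. By (9), $u$ is a fixed point of the operator in (1).

This fixed point is unique for small $|\rho|$. For suppose $u$ and $u'$ are fixed points, with maximizing rules $f$ and $f'$. Then $w=u-u'$ satisfies
$$\beta P(f')w\le w\le\beta P(f)w.$$
Hence $w=\beta Pw$ for the matrix $P$ of a randomized rule. These matrices form a compact set, and each is unichain, so each has $1$ as a simple eigenvalue. Their other eigenvalues are therefore bounded away from $1$, and $w=0$ when $\beta$ is close to one.

For small $|\rho|$, the fixed point equals $V_\rho(f)$ for any maximizing rule $f$. Also $V_\rho(f)$ is a fixed point exactly when $v_\rho(g,f)\le0$ for all $g$. Some rule $f^*$ has this property along a sequence $\rho\uparrow0$, which implies $\Psi^-(g,f^*)\preceq0$ for all $g$. Conversely, that condition gives the property for all $\rho<0$ near zero. By (10),
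$$\Lambda_N(g)\to-\beta v_\rho(g,f^*).$$
This proves 1° and 2°.

For 3°, use the identity
$$V_\rho(g)-V_\rho(f^*)=[\rho I-Q(g)]^{-1}v_\rho(g,f^*).$$
As $\rho\uparrow0$, the matrix $|\rho|[\rho I-Q(g)]^{-1}$ tends to $-\lim_kP(g)^k$, all of whose entries are negative. Since $v_\rho(g,f^*)\le0$, every component of the left side lies between two positive multiples of $\|v_\rho(g,f^*)\|/|\rho|$. Thus $f^*$ minimizes $Y_{n-1}^-$, and $g$ ties with it exactly when $v_\rho(g,f^*)=o(|\rho|^n)$. ∎

REMARK. Miller and Veinott [8] showed that $\Psi^-(g,f)$ vanishes once its coefficients through order $S$ vanish. So under the hypothesis of Theorem 2, every $S^-$ optimal rule is $\infty^-$ optimal. The reversal in 3° comes from the change of sign of a resolvent across its principal pole, known elsewhere as the anti-maximum principle [4].

*The general case.* Now $c_N$ may influence the decisions, and we need its dependence on $\rho$. Let $U_N$ be the solution of (1) for $\rho=0$, with the same terminal reward, and let $\gamma$ be the maximal gain vector. By [12], there is a periodic sequence $h_N$ with
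$$U_N-N\gamma-h_N\to0.$$
Substitution in the recursion shows that $P(s,a)\gamma\le\gamma(s)$. Call $a$ *conserving* if equality holds. It also shows that for conserving actions
$$\Delta_N(s,a)\equiv h_{N+1}(s)+\gamma(s)-r(s,a)-P(s,a)h_N\ge0,$$
with equality for at least one such action in each state.

A *cycle* is a periodic sequence of conserving rules $f_N$ and probability row vectors $\nu_N$ with $\nu_{N+1}P(f_N)=\nu_N$. It is *tight* if $\nu_{N+1}\Delta_N(f_N)=0$ for all $N$. Let $\mathcal B$ be the set of periodic sequences $b$ satisfying
$$b_{N+1}\ge P(f)b_N\quad\text{for all $N$ and all conserving }f, \tag{12}$$
$$\sum_{N=1}^d\nu_N(h_N-b_N)\le0\quad\text{for all tight cycles}. \tag{13}$$

THEOREM 3. *In every finite model, $\mathcal B$ has a least element $b$, and*
$$c_N=|\rho|^{-1}\gamma+b_N+o(1)\qquad(\rho\uparrow0).$$
*There is a periodic weakly $0^-$ optimal plan.*

PROOF. Put $\varepsilon=|\rho|$, $\alpha=1-\varepsilon$, $T_N=\sum_{i<N}\alpha^i$ and $X_N=W_N-T_N\gamma$. Then $X_N-(c_N-\gamma/\varepsilon)\to0$ as $N\to\infty$, and
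$$X_{N+1}(s)=\max_a\{\alpha^N[r(s,a)-\gamma(s)]+T_N[P(s,a)\gamma-\gamma(s)]+P(s,a)X_N\}. \tag{14}$$
For fixed $N$, we have $X_N\to U_N-N\gamma$ as $\varepsilon\to0$.

We first show that every $b\in\mathcal B$ is an asymptotic upper bound. In the phase model of conserving actions, consider the reward
$$\varphi_N(s,a)=(h_{N+1}-b_{N+1})(s)-K\Delta_N(s,a).$$
Each of the finitely many recurrent classes of stationary policies determines a cycle. By (13), all of them have nonpositive average reward if $K$ is large. By (A), there is then a periodic $w_N$ with $\varphi_N(s,a)+P(s,a)w_N\le w_{N+1}(s)$. Subtracting a constant, we may assume $w_N\le0$. Set
$$Z_N=\alpha^Nh_N+(1-\alpha^N)b_N+\varepsilon\alpha^Nw_N.$$
For a conserving action, substitution and (12) give
$$\alpha^N[r(s,a)-\gamma(s)]+P(s,a)Z_N\le Z_{N+1}(s)-\alpha^N(1-\varepsilon K)\Delta_N(s,a).$$

The $Z_N$ are bounded uniformly in $N$ and $\varepsilon$. For the other actions, the term containing $T_N$ in (14) therefore dominates once $T_N$ is large. So for each large $N_1$ and all small $\varepsilon$, the sequence $Z_N$ is a supersolution of (14) for $N\ge N_1$. Hence $X_N\le Z_N+\|X_{N_1}-Z_{N_1}\|$. Letting $N\to\infty$, then $\varepsilon\to0$, and then $N_1\to\infty$, we obtain
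$$\limsup_{\varepsilon\to0}(c_N-\gamma/\varepsilon)\le b_N. \tag{15}$$

Large constants belong to $\mathcal B$, so $c_N-\gamma/\varepsilon$ is bounded above as $\varepsilon\to0$. It is also bounded below. Indeed, using conserving actions with $\Delta_N=0$, induction gives
$$X_N\ge\alpha^Nh_N-(1-\alpha^N)\max_i\|h_i\|-\|V_0-h_0\|.$$

Let $b'$ be a subsequential limit of $c-\gamma/\varepsilon$. It satisfies (12), by (3). For a tight cycle put $t_N=\nu_Nh_N$, and let $\bar t$ be the mean of this periodic sequence. By (14),
$$\nu_{N+1}X_{N+1}\ge\nu_NX_N+\alpha^N(t_{N+1}-t_N).$$
Thus, for all $i$ and $N_1$,
$$\nu_i(c_i-\gamma/\varepsilon)\ge\nu_{N_1}X_{N_1}+\sum_{N\ge N_1}\alpha^N(t_{N+1}-t_N).$$
The series tends to $\bar t-t_{N_1}$ as $\varepsilon\to0$. Letting $N_1\to\infty$ afterwards gives $\nu_ib_i'\ge\bar t$, which implies (13). So $b'\in\mathcal B$. By (15) it is the least element, and all subsequential limits coincide.

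Finally, choose periodic rules $f_N$ that attain (3) along a sequence $\varepsilon\to0$. The expansion shows that they are conserving and that $b_{N+1}=P(f_N)b_N$. Hence $c_{N+1}-P(f_N)c_N\to0$ as $\varepsilon\to0$. By (10), the plan is weakly $0^-$ optimal. ∎

*Failure at order one.* The order zero in Theorem 3 cannot be raised to one.

THEOREM 4. *There is a model with six states, $d=1$ and $V_0=0$ in which the unique optimal first action in one state, for all sufficiently long horizons, changes infinitely often as $\rho\uparrow0$. In this model no plan is weakly $1^-$ optimal, and no plan is $n^-$ optimal for any $n$.*

PROOF. The states are $O,A,B,G,H$ and the stopped position.

- In $O$ one moves to $A$ or to $B$, earning nothing.
- In $A$ one stays or moves to $G$, earning nothing.
- In $B$ one may stay, earning nothing. The other action earns $\frac13$ and leads to $G$, to $H$, or to stopping, with probabilities $\frac12,\frac16,\frac13$.
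- State $G$ earns $\frac34$, and is repeated with probability $\frac14$. Otherwise the system stops.
- State $H$ earns $1$, and the system stops.

Put $\varepsilon=|\rho|$, $\alpha=1-\varepsilon$ and $k=3/(3-4\varepsilon)$. By (2), $W_n(G)=k(\alpha^n-4^{-n})$, and $W_n(H)=\alpha^{n-1}$ for $n\ge1$. Optimizing the time of departure gives, for small $\varepsilon$,
$$c(A)=\max_{n\ge1}k(\alpha^n-4^{-n}),\qquad c(B)=\max_{n\ge1}\Big[\Big(\frac13+\frac1{6\alpha}+\frac k2\Big)\alpha^n-\frac k2\,4^{-n}\Big].$$
Comparison with $n=\lceil\log_4(1/\varepsilon)\rceil$ shows that at either maximum both $n\varepsilon$ and $4^{-n}$ are $O(\varepsilon\log(1/\varepsilon))$. Therefore
$$c(A)=1+\tfrac43\varepsilon-\min_n(n\varepsilon+4^{-n})+o(\varepsilon),$$
$$c(B)=1+\tfrac56\varepsilon-\min_n(n\varepsilon+\tfrac12\,4^{-n})+o(\varepsilon).$$

For $\varepsilon=\frac34\,4^{-j}$, the two minima are $(j+\frac43)\varepsilon$ and $(j+\frac23)\varepsilon$. For $\varepsilon=\frac32\,4^{-j}$, they are $(j+\frac23)\varepsilon$ and $(j+\frac13)\varepsilon$. Thus $[c(A)-c(B)]/\varepsilon$ tends to $-\frac16$ along the first sequence and to $\frac16$ along the second. The sign of $c(A)-c(B)$ decides the optimal action in $O$ for large $N$.

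Any plan uses one of the two actions in $O$ for infinitely many $N$. Along one of the two sequences of rates, that action has a loss asymptotic to $\beta^{N+1}|c(A)-c(B)|$ as $N\to\infty$. Both assertions about plans follow. ∎

**4. The continuous parameter case.** Let the $Q(f)$ now be generators with zero row sums. As in [15], choose the unit of time so that $P(f)=I+Q(f)\ge0$. The maximal return over a horizon of length $t$ solves
$$V'(t)=\max_f[r(f)+Q(f)V(t)]-\rho V(t),\qquad V(0)=V_0. \tag{16}$$
The off-diagonal entries of $Q(f)$ are nonnegative, so the usual comparison principle applies to such equations.

Let $K\ge1$ bound $\|[I-P_U(f)]^{-1}\|$ for all rules $f$ and all sets $U$ on which the restriction $P_U(f)$ is transient. In continuous time Lemma 2 has a quantitative substitute. Its last step resembles Ishikawa's argument for averaged maps [7].

THEOREM 5. *If $0<-\rho\le e^{-4K}/(8K)$, then for all $r$ and $V_0$ there are vectors $c$ and $u$ with*
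$$V(t)=e^{-\rho t}c+u+o(1).$$
*They satisfy $\max_fQ(f)c=0$ and $\rho u=\max_{f\in F_c}[r(f)+Q(f)u]$, where $F_c=\{f:Q(f)c=0\}$.*

PROOF. Put $\varepsilon=-\rho$. The function $W(t)=e^{-\varepsilon t}V(t)$ is bounded. On an end component, $W'-(\bar P-I)W-e^{-\varepsilon t}\bar r$ is nonnegative, and it is integrable by stationary averaging. So $W$ converges there. The argument of Lemma 1 extends this to the other states, with the uniform exponential decay given by [15, Lemmas 3 and 12] in place of (T).

The limit $c$ satisfies $\max_fQ(f)c=0$. For large $t$, the function $x(t)=V(t)-e^{\varepsilon t}c$ then satisfies
$$x'=\max_{f\in F_c}[r(f)+Q(f)x]+\varepsilon x,\qquad x=o(e^{\varepsilon t}). \tag{17}$$
In the rest of the proof all rules belong to $F_c$.

Fix a large $t$. Put $D=D(t)=\|x'(t)^+\|$ and
$$\tilde r(f)=r(f)+Q(f)x(t)+\varepsilon x(t)\le D.$$
If $\mu$ is an invariant distribution of $f$, then $y=\mu[r(f)+\varepsilon x]$ satisfies $y'\ge\varepsilon y$ and is $o(e^{\varepsilon t})$. Hence $y\le0$, that is, $\mu\tilde r(f)\le0$.

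For $\eta>0$, let $h$ solve the discounted stopping equation
$$h=\max\{0,\ (1+\eta)^{-1}\max_f[\tilde r(f)+P(f)h]\}.$$
A maximizing rule is transient on $\{h>0\}$, since a recurrent class there would give $0<\eta\mu h=\mu\tilde r(f)$. Thus $0\le h\le KD$. Letting $\eta\to0$ along a subsequence yields an $h$ with the same bounds and with $\tilde r(f)+Q(f)h\le0$ for all $f$. Comparing $x(t+\tau)-x(t)$ with the supersolution $h+(e^{\varepsilon\tau}-1)KD$ gives
$$x(t+\tau)-x(t)\le e^{\varepsilon\tau}KD. \tag{18}$$

Next let $q(\tau)=e^{-\varepsilon\tau}[x(t+\tau+\eta)-x(t+\tau)]/\eta$ and $\bar q=\|q(0)^+\|$. From $q'\le\max_fQ(f)q$ we get $q\le\bar q$, and then $q_s'\le\bar q-q_s$. Put $T=4K$ and let $\eta\to0$. For $0\le\tau\le T$ this gives
$$0\le D-e^{-\varepsilon\tau}x_s'(t+\tau)\le e^T[D-e^{-\varepsilon T}x_s'(t+T)].$$
If the right side were less than $D/2$, then $x_s$ would increase by more than $2KD$ on $[t,t+T]$. That contradicts (18), because $e^{\varepsilon T}<2$. Therefore
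$$D(t+T)\le e^{\varepsilon T}(1-\tfrac12e^{-T})D(t).$$
The factor is less than one, since $\varepsilon T\le\frac12e^{-T}$. So $D$ is integrable, and $x(t)$ converges in $[-\infty,\infty)^S$.

Let $U$ be the set where the limit is $-\infty$. As in Theorem 1, a nonempty closed subset of $U$ would force $x$ below a negative multiple of $e^{\varepsilon t}$. Hence some rule $f$ is transient on $U$. On $U$ we have $x'\ge[P_U(f)-(1-\varepsilon)I]x-C$ for a constant $C$. The spectral radius of $P_U(f)$ is at most $1-1/K<1-\varepsilon$, so $x$ is bounded below. Thus $U$ is empty, and passing to the limit in (17) gives the equation for $u$. ∎

If every $P(f)$ is unichain, then $c$ is constant and $u$ is a fixed point of the operator in (1). The identification of that fixed point in the proof of Theorem 2 did not use aperiodicity. Hence $u=V_\rho(f^*)$ for small $|\rho|$ in continuous time as well.
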